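# Hidden Convexity in Automatic Relevance Determination

Claude

*Autonomous unpublished manuscript*

## Abstract

Automatic relevance determination (ARD) can be written as least squares plus a concave penalty that depends on the dictionary. We ask for which dictionaries the sum is nevertheless convex. With non-negative weights, we prove strict convexity, for all data and noise levels, whenever the normalized Gram matrix is the Green function of an electrical network. This covers step dictionaries, deconvolution of mixtures of decaying exponentials, and Matérn blurs in every dimension up to a sharp smoothness threshold. Correlations between features may be arbitrarily close to one. On these problems re-weighted $\ell_1$ minimization reaches the global minimum from every initialization, while a concave factorial penalty can keep the cost convex only by retaining the bias of the Lasso. The proof expresses the curvature of the cost through the variance of the vertex degrees in a random spanning tree. With signed weights and arbitrarily many measurement vectors, we characterize convexity and unimodality exactly by one semidefinite condition.

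## 1 Introduction

Suppose that $y=\Phi x+\epsilon$, where $\Phi\in\mathbb R^{n\times m}$ has columns $\phi_i$ and the noise is Gaussian with covariance $\lambda I$. ARD, or sparse Bayesian learning [10], gives each weight $x_i$ a prior variance $\gamma_i\ge0$ and minimizes

$$\mathcal L(\gamma)=\log|\Sigma|+y^T\Sigma^{-1}y,\qquad \Sigma=\lambda I+\Phi\Gamma\Phi^T,\quad \Gamma=\mathrm{diag}[\gamma].\tag{1}$$

Wipf and Nagarajan [11] showed that the resulting posterior mean minimizes the MAP cost

$$J(x)=\|y-\Phi x\|^2+\lambda g(x),\qquad g(x)=\min_{\gamma\ge0}\ \sum_i\frac{x_i^2}{\gamma_i}+\log|\Sigma|,\tag{2}$$

where $0/0=0$ and $g(x)$ is their $h^*(x^2)$. They derived a re-weighted $\ell_1$ algorithm, and proposed minimizing $J$ over $\mathbb R^m_+$ for non-negative sparse coding.

The penalty $g$ is concave on each orthant, yet $J$ is unimodal when $\Phi^T\Phi=I$ [11, Lemma 3]. When features become correlated, the quadratic term flattens in some directions, but $g$ changes as well. *For which dictionaries is $J$ convex?*

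Earlier analyses do not answer this. The cost (1) has a unique minimum in each hyperparameter when the others are fixed [5]. In the noiseless limit, spurious minima disappear if the true weights have sufficiently different scales [12], which is a condition on the signal. The recent large-system analysis [13] assumes positive curvature at the stationary points it studies. Outside ARD, concave factorial penalties preserve convexity under a lower bound on the eigenvalues of the Gram matrix [14, 15], which fails for highly correlated features. Selesnick [9] designed a different, non-factorial penalty for the purpose of preserving convexity. For a single exponential decay, an $\ell_0$ problem can be solved by dynamic programming [6].

We show that the unmodified ARD penalty preserves convexity on a large class of arbitrarily coherent dictionaries. Section 2 reduces the question to a matrix inequality and gives the algorithmic consequences. Section 3 proves the main result, for non-negative weights. Section 4 treats signed weights.

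## 2 Curvature of the ARD Cost Function

We assume that the columns of $\Phi$ are nonzero and that no two are parallel. Rescaling $y$, $x$ and $\gamma$, we may take $\lambda=1$ and $\|\phi_i\|=1$. Since $y$ contributes only an affine term, convexity of $J$ depends only on the normalized Gram matrix $G=\Phi^T\Phi$. We write $\circ$ for the entrywise product, $\preceq$ for the semidefinite order, and $\delta_i$ for the coordinate vectors.

### 2.1 Derivation of a Convexity Criterion

For $\gamma\ge0$ define

$$K=\Phi^T\Sigma^{-1}\Phi,\quad p_i=K_{ii}^{1/2},\quad P=\mathrm{diag}[p],\quad R=P^{-1}KP^{-1},\quad A=P(R\circ R)P.$$

Thus $R(\gamma)$ has unit diagonal and $R(0)=G$.

**Lemma 1.** For $x\ge0$, the minimum defining $g(x)$ is attained at a unique $\gamma$, characterized by $x=\Gamma p(\gamma)$. The eigenvalues of $\Gamma A$ lie in $[0,1]$. On $\mathbb R^m_+$, the function $g$ is smooth up to the boundary, with

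$$\nabla g=2p,\qquad \nabla^2g=-A\left(I-\tfrac12\Gamma A\right)^{-1}.\tag{3}$$

To see this, note that $\log|\Sigma|$ has partial derivatives $p_i^2>0$ and tends to infinity with $\|\gamma\|$. So a minimizer exists and has the same support as $x$. On that support the objective is strictly convex in $\log\gamma$, because $|\Sigma|$ is a polynomial in $\gamma$ with non-negative coefficients. Its critical point equation is $x=\Gamma p$. Hence $\gamma\mapsto\Gamma p$ is a continuous bijection of $\mathbb R^m_+$. The inverse is continuous too, since $\log|\Sigma|\le g(x)\le\|x\|^2+\log|I+\Phi\Phi^T|$ keeps $\gamma$ bounded when $x$ is bounded.

Next, $K\Gamma K\preceq K$ gives $(A\Gamma p)_i=(K\Gamma K)_{ii}/p_i\le p_i$. The entrywise non-negative matrix $A\Gamma$ therefore has spectral radius at most one. Its eigenvalues are non-negative because $A\succeq0$. Finally, $dK=-K\,d\Gamma\,K$ yields

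$$dp=-\tfrac12AP\,d\gamma,\qquad dx=P\,d\gamma+\Gamma\,dp=\left(I-\tfrac12\Gamma A\right)P\,d\gamma.$$

This Jacobian is invertible, so $\gamma$ is smooth in $x$. Differentiating $g=p^Tx+\log|\Sigma|$ gives $dg=2p^Tdx$, and (3) follows. ∎

**Lemma 2.** $J$ is convex on $\mathbb R^m_+$ if and only if $G\succ0$ and

$$R\circ R\preceq2R\quad\text{for every }\gamma\ge0.\tag{4}$$

Wherever the inequality is strict, $\nabla^2J\succ0$.

At the origin, (3) gives $\nabla^2J=2G-G\circ G$. If $J$ is convex and $\Phi v=0$, then $v^T(G\circ G)v=0$, which means $\sum_iv_i\phi_i\phi_i^T=0$. A nonzero null vector of minimal support has $k\ge3$ nonzero entries. Then $k-1$ of these terms sum to a matrix of rank $k-1$, which the last term cannot cancel. So convexity requires $G\succ0$.

When $G\succ0$ we have $K^{-1}=G^{-1}+\Gamma$ and $A\succ0$, and Lemma 1 gives $A^{-1}-\Gamma/2\succ0$. Thus $\nabla^2J=2G-(A^{-1}-\Gamma/2)^{-1}$ is positive semidefinite exactly when $2A^{-1}\succeq G^{-1}+\Gamma$. This says $A\preceq2K$, which is (4). The strict case is identical. ∎

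Up to diagonal scaling, $2R-R\circ R$ is also the known Hessian of (1) at a stationary point with positive weights [13, Eq. (8)]. From now on we assume $G\succ0$.

### 2.2 Consequences for Global Optimization

The non-negative version of the algorithm in [11] is

$$x^+=\arg\min_{x\ge0}\|y-\Phi x\|^2+2p(\gamma)^Tx,\qquad \gamma_i^+=x_i^+/p_i(\gamma).\tag{5}$$

**Lemma 3.** (i) If $J$ is strictly convex on $\mathbb R^m_+$, then (5) converges to its minimizer $x_*$ from every initial $\gamma\ge0$.

(ii) In that case, the variant that starts at $x_0=0$ and uses $\nabla g(x_k)$ in place of $2p(\gamma)$ satisfies $J(x_k)-J(x_*)\le\|y\|^2/k$.

(iii) If $J$ is not convex on $\mathbb R^m_+$, then for some $y$ it has two distinct global minimizers there.

For (i), let $\Psi(x,\gamma)$ be (2) before minimization over $\gamma$. Let $B(\gamma',\gamma)$ be the amount by which the tangent plane of $\log|\Sigma|$ at $\gamma$ exceeds that function at $\gamma'$. It is positive unless $\gamma'=\gamma$, because the Hessian is $-K\circ K\prec0$. Step (5) minimizes $\Psi(x',\gamma')+B(\gamma',\gamma)$, so

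$$\Psi(x^+,\gamma^+)+B(\gamma^+,\gamma)\le\Psi(x,\gamma).$$

The iterates are therefore bounded and $B\to0$. The update is continuous, so every cluster point is a fixed point. At a fixed point $2p=\nabla g(x)$ by Lemma 1, and the optimality conditions of (5) are those of $J$. Hence $x=x_*$.

Part (ii) is the standard projected gradient argument [1]. Each step minimizes $J(x_k)+\nabla J(x_k)^T(x-x_k)+\|\Phi(x-x_k)\|^2$, which majorizes $J$ because $g$ is concave. Comparing this quadratic at $x_{k+1}$ and $x_*$, and using convexity of $J$, gives

$$J(x_{k+1})-J(x_*)\le\|\Phi(x_*-x_k)\|^2-\|\Phi(x_*-x_{k+1})\|^2.$$

Sum these inequalities and use that $J(x_k)$ is non-increasing. Optimality gives $(\Phi x_*)^T(y-\Phi x_*)=p^Tx_*\ge0$, so $\|\Phi x_*\|\le\|y\|$.

For (iii), put $f(x)=\|\Phi x\|^2+g(x)$ on $\mathbb R^m_+$. Up to a constant, $J=f-b^Tx$, where $b=2\Phi^Ty$ is arbitrary. If the minimizer $x(b)$ is always unique, the conjugate $f^*$ is differentiable with gradient $x(b)$. For $x>0$ the function $f^*(b)-b^Tx$ is coercive, and $x(b)=x$ at its minimum. Thus $f$ has a supporting hyperplane at every interior point, and is convex. ∎

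## 3 Relating ARD to Random Spanning Trees

Following the terminology of [3], call a positive definite matrix a *potential* if its inverse has non-positive off-diagonal entries and non-negative row sums. These are the Green functions of grounded electrical networks. The condition can be checked with one matrix inversion.

**Theorem 1.** If the normalized Gram matrix $G$ is a potential, then $J$ is strictly convex on $\mathbb R^m_+$ for every $y$ and every $\lambda>0$. Non-negative ARD therefore has exactly one stationary point, and (5) converges to it from every initialization.

### 3.1 Properties of potentials

Let $R$ be any positive definite matrix with unit diagonal. Write $L=R^{-1}$, $\kappa=L\mathbf 1$, and $c_{ij}=-L_{ij}$ for $i\ne j$. The equation $(LR)_{ii}=1$ reads

$$\kappa_i=1-\sum_{j\ne i}c_{ij}(1-R_{ij}).\tag{6}$$

If $R$ is a potential, form the graph on $\{0,1,\dots,m\}$ with conductances $c_{ij}$ and $c_{i0}=\kappa_i$. It is connected because $L\succ0$. Expression (6) is then the resistance curvature of [4], with the edge to vertex $0$ left out. Draw a spanning tree $T$ with probability proportional to the product of its conductances.

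**Lemma 4.** Let $R$ be a potential with unit diagonal. For every $u\in\mathbb R^m$ and $v=Lu$,

$$v^T(2R-R\circ R)v=\sum_{i=1}^m\kappa_iu_i^2+\mathrm{Var}\Big[\sum_{i=1}^mu_i\deg_T(i)\Big].\tag{7}$$

For the proof, set $u_0=0$ and $\delta_0=0$. For an edge $e=\{i,j\}$, arbitrarily oriented, let $w_e=u_i+u_j$ and $b_e=\delta_i-\delta_j$. Then $L=\sum_ec_eb_eb_e^T$, and the random variable in (7) is $\sum_{e\in T}w_e$.

Put $\Pi_{ef}=\sqrt{c_ec_f}\,b_e^TRb_f$. The transfer current theorem [2] states that $\Pr(e\in T)=\Pi_{ee}$, and that the indicators of distinct edges $e,f$ have covariance $-\Pi_{ef}^2$. So the variance equals

$$\sum_ew_e^2\Pi_{ee}-\mathrm{tr}(MRMR),\qquad M=\sum_ec_ew_eb_eb_e^T.$$

We have $\Pi_{ee}=2c_{ij}(1-R_{ij})$ when $i,j\ge1$, and $\Pi_{ee}=\kappa_i$ when $e=\{i,0\}$. Expanding the squares and using (6),

$$\sum_ew_e^2\Pi_{ee}=2\|u\|^2-\sum_i\kappa_iu_i^2+2u^T(L\circ R)u-2u^TLu.\tag{8}$$

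Let $U=\mathrm{diag}[u]$, $V=\mathrm{diag}[v]$ and $S=UL+LU$. Comparing entries shows that $M=S-V$. Since $RSR=RU+UR$,

$$\mathrm{tr}(SRSR)=2\|u\|^2+2u^T(L\circ R)u,\qquad \mathrm{tr}(VRSR)=2u^TLu.$$

Consequently

$$\mathrm{tr}(MRMR)=2\|u\|^2+2u^T(L\circ R)u-4u^TLu+v^T(R\circ R)v.\tag{9}$$

Subtracting (9) from (8) and using $u^TLu=v^TRv$ proves (7). ∎

This verifies (4) at $\gamma=0$. The next result carries it to all $\gamma$.

**Lemma 5.** If $G$ is a potential, then so is $R(\gamma)$ for every $\gamma\ge0$, and the $i$th row sum of $R(\gamma)^{-1}$ is positive whenever $\gamma_i>0$. Principal submatrices of $G$ are also potentials.

Let $L$, $c_{ij}$ and $\kappa_i$ now refer to $G$. The matrix $R(\gamma)^{-1}=P(L+\Gamma)P$ has off-diagonal entries $-c_{ij}p_ip_j\le0$. By (6), its $i$th row sum is $1-\sum_{j\ne i}c_{ij}(p_ip_j-K_{ij})$. For $b=\delta_i-\delta_j$, the relation $K\preceq G$ gives

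$$2(p_ip_j-K_{ij})\le b^TKb\le b^TGb=2(1-G_{ij}).$$

So this row sum is at least $\kappa_i\ge0$. If $\gamma_i>0$, the second inequality is strict, because

$$K\preceq G-\frac{\gamma_i}{1+\gamma_i}G\delta_i\delta_i^TG,\qquad b^TG\delta_i=1-G_{ij}\ne0.$$

The row sum then exceeds $\kappa_i$, unless every $c_{ij}$ vanishes, in which case it equals one.

Deleting index $k$ from $G$ replaces $L$ by a Schur complement. Its off-diagonal entries are $-c_{ij}-c_{ik}c_{kj}/L_{kk}\le0$, and its row sums are $\kappa_i+c_{ik}\kappa_k/L_{kk}\ge0$. ∎

We can now prove Theorem 1. By Lemmas 4 and 5, $2R-R\circ R\succ0$ whenever $\gamma>0$. By Lemma 2, $\nabla^2J\succ0$ on the open orthant. On each face, $J$ is the cost of a sub-dictionary, to which the same reasoning applies. Every open line segment in $\mathbb R^m_+$ lies in the relative interior of one face, so $J$ is strictly convex. Lemma 3 gives the convergence. ∎

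The theorem also has a consequence for ordinary, unconstrained ARD. Stationarity here refers to the Karush–Kuhn–Tucker conditions.

**Corollary 1.** Let $G$ be a potential. For every $y$, at most one stationary point of (1) has a non-negative posterior mean. If $y=\Phi\bar x$ with $\bar x\ge0$, then (1) has exactly one stationary point, and its support is contained in that of $\bar x$.

Put $q=\Phi^T\Sigma^{-1}y$. Stationarity means $|q_i|\le p_i$, with equality when $\gamma_i>0$. The posterior mean is $x=\Gamma q$, and $\Phi^T(y-\Phi x)=q$. If $x\ge0$, then $x=\Gamma p$, and $\nabla J(x)=2(p-q)$ is non-negative and vanishes on the support. Hence $x=x_*$, which determines $\gamma$.

Now let $y=\Phi\bar x$. A positive definite matrix with non-positive off-diagonal entries has an entrywise non-negative inverse, so $q=K\bar x\ge0$. Uniqueness follows, and existence holds because (1) is coercive. If $\gamma_i>0$, the non-negative vector $p-q$ vanishes at $i$, so $[K^{-1}(p-q)]_i\le0$. Thus $\bar x_i\ge(K^{-1}p)_i=(R^{-1}\mathbf 1)_i/p_i>0$. ∎

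No restriction is placed on the number, spacing or relative sizes of the nonzero weights.

### 3.2 Deconvolution and a sharp smoothness threshold

**Theorem 2.** The normalized Gram matrix is a potential for each of the following dictionaries, and for every subset of their columns.

(i) $\phi_i(\tau)=h(\tau)\,\mathbb 1[\tau\ge\tau_i]$, where $\tau_1<\dots<\tau_m$ are sample times and $h$ is nowhere zero. Up to scale, this includes step functions and exponential decays with arbitrary onsets.

(ii) Circular convolution with $\varphi(\tau)=\sum_la_l\rho_l^\tau$, $0\le\tau<m$, a finite sum with $a_l>0$ and $0<\rho_l<1$.

(iii) The Matérn blur $\Phi=(\beta I+\Delta)^{-s/2}$ with $\beta>0$ and $0<s\le1$, where $\Delta$ is the Laplacian of a vertex-transitive graph, such as a periodic grid of any dimension.

In case (i), $G_{ij}=\rho_i\cdots\rho_{j-1}$ for $i<j$, where $\rho_i\in(0,1)$ is the ratio of successive column norms before normalization. This is the covariance of a Gauss–Markov chain, so its inverse is tridiagonal with $c_{i,i+1}=\rho_i/(1-\rho_i^2)$. The sum in (6) has at most two terms, each of the form $\rho/(1+\rho)<1/2$.

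In case (ii), the eigenvalues of $G$ are proportional to $|\sum_la_l(1-\rho_l^m)/(1-\rho_le^{\mathrm i\omega})|^2$. The corresponding eigenvalue of the cycle Laplacian $\Delta$ is $\psi=2-2\cos\omega$. We have

$$\mathrm{Re}\,\frac1{(1-\rho e^{\mathrm i\omega})(1-\rho'e^{-\mathrm i\omega})}=\frac{H_\rho+H_{\rho'}}{2(1-\rho\rho')},\qquad H_\rho=\frac{1-\rho^2}{(1-\rho)^2+\rho\psi}.$$

Hence $G=F(\Delta)$, where $F(\psi)=\sum_l\mu_l/(\psi+\beta_l)$ with $\mu_l>0$ and distinct $\beta_l>0$. The zeros $-\zeta_l$ of $F$ interlace its poles, and $F'<0$ at each. Partial fractions give

$$G^{-1}=\alpha\Delta+\alpha'I-\sum_l\eta_l(\Delta+\zeta_lI)^{-1},\qquad \alpha,\eta_l,\zeta_l>0.$$

The resolvents are entrywise non-negative, so the off-diagonal entries of $G^{-1}$ are non-positive. Its row sums equal $1/F(0)>0$.

In case (iii), all columns have the same norm, so $G^{-1}\propto(\beta I+\Delta)^s$. This matrix has row sums $\beta^s$. The off-diagonal signs are clear for $s=1$. For $s<1$ it is a positive multiple of $\int_0^\infty(I-e^{-\tau(\beta I+\Delta)})\tau^{-1-s}d\tau$, and the heat kernel is entrywise non-negative. Subsets of columns are covered by Lemma 5. ∎

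The range of exponents in (iii) is exact in every dimension.

**Theorem 3.** Consider the Matérn blur with $s>1$ on the periodic grid $\mathbb Z_\ell^d$. For every sufficiently small $\beta$ and all sufficiently large even $\ell$, $J$ is not convex on $\mathbb R^m_+$, and some $y$ has two global minimizers.

Test (4) at $\gamma=0$ on the checkerboard vector, whose frequency is $\omega_*=(\pi,\dots,\pi)$. The Laplacian eigenvalues satisfy $\psi(\omega_*-\omega)=4d-\psi(\omega)$. Put $a=\beta+\psi(\omega)$, $b=\beta+4d-\psi(\omega)$ and $c=\beta+4d$, and let $\langle\cdot\rangle$ denote the average over frequencies. Entrywise multiplication convolves spectra, so (4) requires $\langle(ab)^{-s}\rangle\le2c^{-s}\langle a^{-s}\rangle$. Since $\langle a^{-s}\rangle=\langle b^{-s}\rangle$, this is

$$\Big\langle\frac{c^s-a^s-b^s}{(ab)^s}\Big\rangle\le0.\tag{10}$$

The summand is at least $-(2d)^{-s}$, because $2d\le\max(a,b)\le c$. As $\beta\to0$ we have $c-a-b\to0$, so for $s>1$ the summand has a positive limit at almost every $\omega$. By Fatou's lemma, its integral over $[0,2\pi]^d$ is positive for small $\beta$. The Riemann sum (10) is then positive for large $\ell$. Lemmas 2 and 3 finish the proof. ∎

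The row sum condition in Theorem 1 cannot be omitted either. Take four features with $G_{1j}=\rho>0$ and $G_{jk}=\rho^2$ for distinct $j,k\ge2$. Then $G^{-1}$ has non-positive off-diagonal entries. However, $v=(-3,1,1,1)$ gives $v^T(2G-G\circ G)v=18(1-\rho)^2-6(1-\rho^2)^2$, which is negative for $\rho>\sqrt3-1$.

### 3.3 Comparison with factorial priors

ARD keeps its low bias on these dictionaries. For $y=a\phi_i$ with $a\ge1$, Corollary 1 reduces the problem to one feature and gives the estimate $(a-1/a)\delta_i$. The bias is $1/a$, however close the other features are. A concave factorial penalty cannot match this while keeping the cost convex, even if it depends on $\Phi$ and $\lambda$.

**Theorem 4.** Let $f_1,\dots,f_m$ be concave, non-decreasing and differentiable on $[0,\infty)$, and suppose that $\|y-\Phi x\|^2+\sum_kf_k(x_k)$ is convex on $\mathbb R^m_+$. Suppose also that, like ARD, it is minimized at zero for $y=\phi_i$. If $\hat a\delta_i$ with $\hat a>0$ is a minimizer for $y=a\phi_i$, then

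$$a-\hat a\ge1-(1-G_{ij}^2)\,a\quad\text{for every }j\ne i.$$

Along the line $x=C\delta_j+\tau(\delta_i-G_{ij}\delta_j)$, the cost is $f_i(\tau)+(1-G_{ij}^2)\tau^2$ plus a concave function. Taking $C$ arbitrarily large shows that $f_i(\tau)+(1-G_{ij}^2)\tau^2$ is convex on $[0,\infty)$. Thus $f_i'(\hat a)\ge f_i'(0)-2(1-G_{ij}^2)\hat a$. The two optimality conditions give $f_i'(0)\ge2$ and $2(a-\hat a)=f_i'(\hat a)\ge0$, and the bound follows. ∎

As a grid is refined and $G_{ij}\to1$, this lower bound tends to one, the full bias of the Lasso.

## 4 Extensions

We now allow signed weights and $t$ measurement vectors, as in [11, Section 4]. After absorbing a factor $t^{-1/2}$ into $Y\in\mathbb R^{n\times t}$, the two costs are

$$\mathcal L_Y(\gamma)=\log|\Sigma|+\mathrm{tr}(Y^T\Sigma^{-1}Y),\qquad J_Y(X)=\|Y-\Phi X\|_F^2+g(r(X)),$$

where $r(X)$ is the vector of row norms of $X$.

**Theorem 5.** The following are equivalent.

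(i) Some diagonal matrix $D$ satisfies $G\circ G\preceq D\preceq2G$.

(ii) $J_Y$ is strictly convex for all $t$ and $Y$.

(iii) $\mathcal L_Y$ has exactly one stationary point for all $t$ and $Y$.

(iv) For all $t$ and $Y$, if $\gamma=0$ is a local minimum of $\mathcal L_Y$, then it is a global minimum.

Assume (i), and rescale the columns by $(D/2)^{-1/2}$. Lemma 1 does not require unit norms. The Gram matrix becomes $I+N$ with $N\succeq0$ and $(I+N)\circ(I+N)\preceq2\,\mathrm{diag}[I+N]$. The last inequality says $N\circ N\preceq I$. For $\gamma>0$, put $E=(I+\Gamma)^{-1}$ and use the parallel sum formula

$$u^TKu=\min_{a+b=u}\ a^T(I+N)a+b^T\Gamma^{-1}b.$$

Dropping $N$ gives a lower bound, and choosing $a=Eu$ gives an upper bound. Hence $K=E+Z$ with $0\preceq Z\preceq ENE$. By the Schur product theorem, $Z\circ Z\preceq E^2(N\circ N)E^2\preceq E^4$, and so

$$2EP^2-K\circ K=E^2-Z\circ Z\succ0.$$

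Thus $A\prec2E$, and (3) gives $\nabla^2g\succ-2I$. The same holds for every sub-dictionary. Therefore $\chi(r)=\|r\|^2+g(r)$ is strictly convex on $\mathbb R^m_+$, and it is strictly increasing in each coordinate. It follows that $\chi(r(X))$ is strictly convex, since averaging distinct rows of equal norm lowers that norm. As $J_Y$ is $\chi(r(X))+\mathrm{tr}(X^TNX)$ plus an affine term, (ii) holds.

Assume (ii). At a stationary point, the rows of $Q=\Phi^T\Sigma^{-1}Y$ satisfy $\|q_i\|\le p_i$, with equality when $\gamma_i>0$. For $X=\Gamma Q$ we have $r(X)=\Gamma p$ and $\Phi^T(Y-\Phi X)=Q$. Moreover, $q_i/p_i$ is a subgradient of the norm at the $i$th row of $X$. By (3), all directional derivatives of $J_Y$ at $X$ are non-negative. So $X$ is the unique minimizer, and it determines $\gamma$. Coercivity gives existence. This proves (iii), which implies (iv).

Assume (iv). We claim that

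$$r^T(G\circ G)r\le2\,\mathrm{tr}(X^TGX),\qquad r=r(X),\tag{11}$$

for all $X$. Write $X=\mathrm{diag}[r]Q$, where $Q$ has unit rows, and choose $Y$ with $\Phi^TY=Q$. Then

$$\mathcal L_Y(\tau r)-\mathcal L_Y(0)=\tau^2\left[\mathrm{tr}(X^TGX)-\tfrac12r^T(G\circ G)r\right]+O(\tau^3).$$

If (11) fails, zero is not a global minimum. This remains true when $Y$ is shrunk slightly. But all partial derivatives at zero are then positive, contradicting (iv).

Let $W_1,W_2\succeq0$ have the same diagonal. Writing $W_1=XX^T$ and using $(W_2)_{ij}\le r_ir_j$, we obtain from (11)

$$2\,\mathrm{tr}(GW_1)-\mathrm{tr}[(G\circ G)W_2]\ge0.$$

Minimizing the left side over such pairs is a bounded semidefinite program, strictly feasible at $W_1=W_2=I$. Its dual is therefore feasible, and dual feasibility is (i). ∎

For a single measurement vector, (i) remains sufficient and is necessary up to a constant. Indeed, (iv) for $t=1$ gives (11) for vectors $x$. In the spirit of [7], average over $x\sim\mathcal N(0,W_1)$ and use $\mathrm E|x_ix_j|\ge\frac2\pi(\mathrm Ex_i^2\,\mathrm Ex_j^2)^{1/2}$. The same duality argument yields a diagonal $D$ with

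$$I+\tfrac2\pi(G\circ G-I)\preceq D\preceq2G.$$

Taking $x=\delta_i\pm\delta_j$ in (11) also forces $|G_{ij}|\le\sqrt2-1$. A single correlation above this value therefore gives ordinary ARD a spurious local minimum for some $y$. With non-negative weights, Theorem 1 permits correlations arbitrarily close to one.

## 5 Discussion

The dependence of the ARD prior on the dictionary can make the estimation problem convex. When the Gram matrix is a potential, the penalty loses curvature in the directions where the likelihood does, and identity (7) shows that the balance stays positive. Non-negative ARD then combines the global guarantees of the Lasso with the small bias of a concave penalty.

The identity also has a geometric consequence. For $v\perp\mathbf 1$ it gives $\sum_{ij}v_iv_j(1-R_{ij})^2\le0$. Apply this to $R\propto(\beta I+\Delta)^{-1}$ on a finite connected vertex-transitive graph. As $\beta\to0$, a common positive multiple of $1-R_{ij}$ tends to the effective resistance between $i$ and $j$. By Schoenberg's criterion [8], a metric is Euclidean exactly when its square is negative semidefinite on $\mathbf 1^\perp$. So on these graphs the effective resistance itself, and not only its square root, is a Euclidean distance.

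Some questions remain. The potential condition is sufficient but not necessary, as two features with a small negative correlation show by Theorem 5. We have no comparably simple exact test for non-negative weights, or for signed weights with $t=1$. Finally, Lemma 2 excludes convexity for linearly dependent features, so guarantees for overcomplete dictionaries would need a weaker property.
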